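# A finite steps algorithm of optimal order for conic feasibility problems in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider two closed convex cones, the second of which meets the interior of the first. In a Hilbert space, Ait Rami, Helmke and Moore bounded by $\kappa^2$ the number of projections needed to find a strictly feasible point, where $\kappa$ is a ratio of two distances. We extend this finite steps property to real $L_p$ spaces, $1<p<\infty$, using only exact nearest point projections in the $L_p$ norm. For $p\ge2$, a new iteration without tuning parameters needs at most $16p\kappa+2$ projections, whereas accelerated gradient methods give the order $\kappa^{2p/(p+2)}$. For $1<p<2$, if the two distances are known, the order $(\kappa/\sqrt{p-1})^{2p/(3p-2)}$ suffices. For $\kappa\ge40$, no deterministic algorithm in $L_p(0,1)$ improves either worst-case bound by more than an absolute constant factor. In this model, a bound linear in $\kappa$ therefore exists exactly when $p\ge2$.

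**Keywords** Convex feasibility · Metric projection · Finite termination · Oracle complexity · Linear matrix inequality

## 1 Introduction

Projection methods usually reach a feasible point only in the limit. For strict conic constraints they can be made to terminate, and one can then ask how many projections are needed. We study this question for the problem

$$\text{Find } x\in\operatorname{int}\mathcal C_1\cap\mathcal C_2, \tag{1}$$

where $\mathcal C_1,\mathcal C_2$ are closed convex cones in a normed space. We assume that (1) is solvable and that $\mathcal C_1$ is not the whole space. For a starting point $x_0$ and $e\in\operatorname{int}\mathcal C_1$, put

$$\gamma(e)=\operatorname{dist}(\mathcal C_1+e,\ \mathcal C_2\setminus\operatorname{int}\mathcal C_1),\qquad \kappa=\frac{\operatorname{dist}(x_0,(\mathcal C_1+e)\cap\mathcal C_2)}{\gamma(e)}. \tag{2}$$

The main theorem of Ait Rami et al. (2007, Theorem 2.3) concerns alternating projections between $\mathcal C_1+e$ and $\mathcal C_2$ in a Hilbert space. It bounds the number of steps needed to solve (1) by $\kappa^2$.

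Much more is now known in Hilbert spaces. Other finitely convergent methods appear in Bauschke et al. (2016), Behling et al. (2024) and Bauschke and Tung (2026). Zamani and Glineur (2024) found the exact worst-case rate of alternating projections. Accelerated gradient methods reduce $\kappa^2$ to $O(\kappa)$, and Han et al. (2027) determined the exact minimax residual for two affine subspaces.

The Hilbert space assumption has a cost. For a system of many small constraints, the Euclidean value of $\kappa$ can grow like the square root of their number while its value in the maximum norm stays bounded. This suggests working in $L_p$ with large $p$. However, metric projections in $L_p$ are in general not nonexpansive, so the Hilbert space arguments fail.

Convergent projection methods for such spaces are known (Schöpfer et al. 2008). The best step counts that we know of come from applying the accelerated methods of Nemirovski and Nesterov (1985) to powers of the two distance functions; see also d'Aspremont et al. (2018). This gives the order $\kappa^{2p/(p+2)}$ for $p\ge2$ and $\kappa^{2p/(3p-2)}$ for $p<2$. The first exponent tends to $2$ as $p\to\infty$, and the underlying rate cannot be improved for general smooth convex functions (Guzmán and Nemirovski 2015).

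We show that, for deterministic algorithms in $L_p(0,1)$ and $\kappa\ge40$, the worst-case number of metric projections is, up to absolute constants,

$$p\,\kappa\quad(2\le p<\infty),\qquad\qquad \Big(\frac{\kappa}{\sqrt{p-1}}\Big)^{2p/(3p-2)}\quad(1<p<2).$$

The upper bounds hold over every measure space. For $p<2$ the algorithm uses bounds on the two distances in (2), while for $p\ge2$ it needs none. The contributions are the linear bound for $p>2$ and the matching lower bounds, including their dependence on $p$. For $p\le2$ the exponent in the upper bound is the one already given by acceleration.

Several ingredients are borrowed. The translation by $e$ is due to Ait Rami et al. (2007). Our iteration queries the two sets as in the projective splitting of Eckstein and Svaiter (2008), and accumulates the answers as in dual averaging (Nesterov 2009). Its potential couples the primal and dual variables pointwise, an idea taken from the Bellman function of Nazarov and Treil (1997) and the area-convex regularizer of Sherman (2017). The lower bounds use resisting oracles (Nemirovski and Yudin 1983) and, for $p\ge2$, a chain shared between two oracles as in Woodworth and Srebro (2016).

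Section 2 develops the algorithm and proves the upper bounds. Section 3 applies it to systems of small linear matrix inequalities (LMIs). Section 4 contains the lower bounds, and Sect. 5 concludes.

*Notation.* $L_p$ is the real Lebesgue space over an arbitrary measure space, with $1<p<\infty$. The case $p=2$ covers all real Hilbert spaces. We write

$$q=\frac p{p-1},\qquad \omega=\frac{2p}{3p-2},\qquad \langle y,x\rangle=\int yx .$$

Thus $1/\omega=1/2+1/q$. For $r\in\{p,q\}$ let $J_r(t)=|t|^{r-1}\operatorname{sign}t$, applied pointwise to functions. The maps $J_p:L_p\to L_q$ and $J_q:L_q\to L_p$ are mutually inverse.

## 2 General approach

### 2.1 Preliminaries

We need three standard facts. First, every $w\in L_p$ has a unique nearest point $a=\mathcal P_{\mathcal S}(w)$ in a nonempty closed convex set $\mathcal S$. It is the point of $\mathcal S$ that satisfies

$$\langle J_p(w-a),x-a\rangle\le0\qquad\forall x\in\mathcal S. \tag{3}$$

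Clearly $\mathcal P_{\mathcal S+e}(w)=e+\mathcal P_{\mathcal S}(w-e)$.

Second, for real $t,h$ let

$$D_r(t,h)=\int_0^h\big(J_r(t+\tau)-J_r(t)\big)\,d\tau .$$

This is the first order remainder of $|t|^r/r$, and it is nonnegative and convex in $h$. The equality case of Young's inequality gives

$$D_p(z,\alpha)+D_q(y,\eta)=\alpha\eta\qquad\text{if } y=J_p(z),\quad \eta=J_p(z+\alpha)-y. \tag{4}$$

Third, for $q\ge2$ and $\xi,h\in L_q$ one has (Xu 1991)

$$\|\xi+h\|_q^2\le\|\xi\|_q^2+2\|\xi\|_q^{2-q}\langle h,J_q\xi\rangle+(q-1)\|h\|_q^2, \tag{5}$$

where the middle term is zero if $\xi=0$.

### 2.2 An iteration driven by a potential

A *potential* is a Gâteaux differentiable function $\Psi:L_q\times L_p\to\mathbb R$ that vanishes at the origin together with its partial derivatives $\Psi_\xi\in L_p$ and $\Psi_\zeta\in L_q$. Its remainder at a point $(\xi,\zeta)$ is

$$\mathcal R_\Psi(\xi',\zeta')=\Psi(\xi+\xi',\zeta+\zeta')-\Psi(\xi,\zeta)-\langle\xi',\Psi_\xi\rangle-\langle\Psi_\zeta,\zeta'\rangle .$$

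**Definition 2.1** *Let $s>0$ and $\Delta\ge0$. A potential is $(s,\Delta)$-admissible if the following holds at every point. With $y=\Psi_\zeta$ and $z=J_qy$, for all $\alpha_1,\alpha_2\in L_p$ and $\eta_i=J_p(z+\alpha_i)-y$,*

$$\mathcal R_\Psi\big(s(\eta_2-\eta_1),\,s(\alpha_1+\alpha_2)\big)\le s\langle\eta_1,\alpha_1\rangle+s\langle\eta_2,\alpha_2\rangle+\Delta. \tag{6}$$

Let $\mathcal A,\mathcal B\subset L_p$ be closed convex sets with a common point.

**Algorithm 2.1** Choose $x_0\in L_p$ and set $\xi_0=0$, $\zeta_0=0$. For $k=0,1,\dots$ do the following.

- Step 1: Put $x_k=x_0+\Psi_\xi(\xi_k,\zeta_k)$ and $z_k=J_q\Psi_\zeta(\xi_k,\zeta_k)$.
- Step 2: Compute $a_k=\mathcal P_{\mathcal A}(x_k+z_k)$ and $b_k=\mathcal P_{\mathcal B}(x_k-z_k)$.
- Step 3: With $u_k=J_p(x_k+z_k-a_k)$ and $v_k=J_p(x_k-z_k-b_k)$, put
$$\xi_{k+1}=\xi_k-s(u_k+v_k),\qquad \zeta_{k+1}=\zeta_k+s(b_k-a_k).$$

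After $N$ iterations, that is, $2N$ projections, the outputs are

$$\bar a_N=\frac1N\sum_{k<N}a_k\in\mathcal A,\qquad \bar b_N=\frac1N\sum_{k<N}b_k\in\mathcal B .$$

Since $\bar b_N-\bar a_N=\zeta_N/(sN)$, it suffices to control $\zeta_N$.

**Lemma 2.1** *If $\Psi$ is $(s,\Delta)$-admissible and $\operatorname{dist}(x_0,\mathcal A\cap\mathcal B)\le R$, then*

$$\Psi(\xi_N,\zeta_N)\le R\|\xi_N\|_q+N\Delta. \tag{7}$$

*Proof* Let $x^*=\mathcal P_{\mathcal A\cap\mathcal B}(x_0)$. Apply (6) at $(\xi_k,\zeta_k)$ with $\alpha_1=x_k-a_k$ and $\alpha_2=b_k-x_k$. Then $y+\eta_1=u_k$ and $y+\eta_2=-v_k$, so the increment in (6) is that of Step 3. Hence

$$\begin{aligned}
\Psi(\xi_{k+1},\zeta_{k+1})-\Psi(\xi_k,\zeta_k)-\Delta
&\le -s\langle u_k+v_k,x_k-x_0\rangle+s\langle u_k,x_k-a_k\rangle+s\langle v_k,x_k-b_k\rangle\\
&=s\langle u_k,x_0-a_k\rangle+s\langle v_k,x_0-b_k\rangle\\
&\le s\langle u_k+v_k,x_0-x^*\rangle\\
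&=\langle\xi_{k+1}-\xi_k,x^*-x_0\rangle ,
\end{aligned}$$

where the second inequality follows from (3). Sum over $k$ and use Hölder's inequality. □

### 2.3 Two admissible potentials

The next lemma is the central step. For $p\ge2$ it gives a potential with no error term.

**Lemma 2.2** *For $p\ge2$, the following potential is $(\frac16,0)$-admissible:*

$$\Psi(\xi,\zeta)=\frac1p\int\rho^q,\qquad \rho=\Big(\tfrac9{16}\xi^2+|\zeta|^{2p-2}\Big)^{1/2}. \tag{8}$$

*Proof* Consider the function $\psi=\rho^q/p$ on $\mathbb R^2$. It is continuously differentiable. It is convex because $\rho$ is the Euclidean norm of two nonnegative convex functions. Put $\sigma=|\zeta|^{p-1}$ and $\chi=\sigma/\rho\in[0,1]$. Using $(p-1)(q-1)=1$, we find

$$\psi_\xi=\tfrac9{16}(q-1)\rho^{q-2}\xi,\qquad y:=\psi_\zeta=\chi^{2-q}J_p(\zeta),\qquad z:=J_q(y)=\chi^{(2-q)(q-1)}\zeta. \tag{9}$$

All three vanish where $\rho=0$. Note that $|\psi_\xi|\le\rho^{q-1}$ and $|y|\le\sigma$. By convexity we may differentiate under the integral, so $\Psi$ is a potential with derivatives (9). It is enough to prove (6) for $\psi$ and real $\alpha_1,\alpha_2$, and then integrate.

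*Increments of $\zeta$.* For $\zeta\neq0$,

$$\frac{\partial z}{\partial\zeta}=\chi^{(2-q)(q-1)}\big(1+(2-q)(1-\chi^2)\big)\in[0,2].$$

Since $z$ is continuous, $z(\xi,\zeta+\tau/2)$ lies between $z$ and $z+\tau$. Thus $\psi_\zeta(\xi,\zeta+\tau/2)$ lies between $J_p(z)$ and $J_p(z+\tau)$, and

$$\mathcal R_\psi(0,\alpha/2)=\frac12\int_0^\alpha\big(\psi_\zeta(\xi,\zeta+\tau/2)-y\big)\,d\tau\le\frac12D_p(z,\alpha). \tag{10}$$

*Increments of $\xi$.* For $\xi\ne0$,

$$\psi_{\xi\xi}=\tfrac9{16}(q-1)\rho^{q-2}\big(q-1+(2-q)\chi^2\big).$$

This is nonnegative, even in $\xi$ and nonincreasing in $|\xi|$. Its integral over an interval of length $t>0$ is therefore largest when the interval is centred at $0$. The Cauchy–Schwarz inequality gives $\sigma+t/2\le\frac53(\sigma^2+\frac9{64}t^2)^{1/2}$. Since $\frac9{16}(\frac53)^{2-q}\le1$, we obtain

$$\begin{aligned}
|\psi_\xi(\xi\pm t,\zeta)-\psi_\xi(\xi,\zeta)|
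&\le\tfrac9{16}(q-1)\,t\,\big(\sigma^2+\tfrac9{64}t^2\big)^{(q-2)/2}\\
&\le(q-1)\,t\,(\sigma+t/2)^{q-2}\\
&\le(q-1)\int_0^t(\sigma+\tau)^{q-2}\,d\tau .
\end{aligned}$$

The last step uses the convexity of the integrand. As $|y\pm\tau|\le\sigma+\tau$ and $q\le2$, the last expression is at most each of $|J_q(y+t)-J_q(y)|$ and $|J_q(y-t)-J_q(y)|$. Integration over $0\le t\le|\eta|$ gives, for both signs,

$$\mathcal R_\psi(\pm\eta,0)\le D_q(y,\eta). \tag{11}$$

*Joint increments.* The increment in (6) is a convex combination:

$$\tfrac16(\eta_2-\eta_1,\alpha_1+\alpha_2)=\tfrac16(-\eta_1,0)+\tfrac16(\eta_2,0)+\tfrac13(0,\alpha_1/2)+\tfrac13(0,\alpha_2/2).$$

The function $\mathcal R_\psi$ is convex. By (10), (11) and (4), its value at this point is at most

$$\frac16\sum_{i=1}^2\big(D_q(y,\eta_i)+D_p(z,\alpha_i)\big)=\frac16(\alpha_1\eta_1+\alpha_2\eta_2). \qquad\square$$

For $p<2$ we allow an error term. Section 4 shows that the resulting loss is unavoidable.

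**Lemma 2.3** *For $1<p<2$ and $\ell>0$, the following potential is $(\frac12,2\ell^p)$-admissible:*

$$\Psi(\xi,\zeta)=\frac{\ell^{2-p}}{2(q-1)}\|\xi\|_q^2+\frac1p\|\zeta\|_p^p. \tag{12}$$

*Proof* Here $z=\zeta$. By (5) and convexity, the left side of (6) is at most

$$\frac12\sum_{i=1}^2\Big(\frac{\ell^{2-p}}2\|\eta_i\|_q^2+\int D_p(z,\alpha_i)\Big).$$

For $q>2$, the increase of $J_q$ over an interval of length $t$ is at least $2(t/2)^{q-1}$. Hence $D_q(y,\eta)\ge\frac4q|\eta/2|^q$. Young's inequality with exponents $q/2$ and $q/(q-2)=p/(2-p)$ now gives

$$\frac{\ell^{2-p}}2\|\eta_i\|_q^2\le\frac4q\|\eta_i/2\|_q^q+2\ell^p\le\int D_q(y,\eta_i)+2\ell^p .$$

Identity (4) completes the proof. □

**Proposition 2.1** *Let $\operatorname{dist}(x_0,\mathcal A\cap\mathcal B)\le R$, with $R>0$, and let $N\ge1$.*

(i) *If $p\ge2$, Algorithm 2.1 with (8) and $s=\frac16$ gives $\|\bar b_N-\bar a_N\|_p\le8pR/N$.*

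(ii) *If $1<p<2$, Algorithm 2.1 with (12), $s=\frac12$ and $\ell=\frac R2\sqrt{(q-1)/N}$ gives $\|\bar b_N-\bar a_N\|_p\le4\sqrt q\,R\,N^{-1/\omega}$.*

*Proof* (i) Evaluate $\rho$ at $(\xi_N,\zeta_N)$. By (7), $\frac1p\|\rho\|_q^q\le\frac43R\|\rho\|_q$. Therefore

$$\|\zeta_N\|_p\le\|\rho\|_q^{q-1}\le\tfrac43pR .$$

Divide by $sN=N/6$.

(ii) Maximizing over $\|\xi_N\|_q$ in (7), we get

$$\tfrac1p\|\zeta_N\|_p^p\le\tfrac12(q-1)R^2\ell^{p-2}+2N\ell^p=4N\ell^p .$$

Since $(4p)^{1/p}\le4$, this gives $\|\zeta_N\|_p\le4N^{1/p}\ell$. Divide by $sN=N/2$. □

### 2.4 Conic feasibility problem

We can now prove the main result. Its second part uses known positive numbers $R,\gamma$ such that

$$\operatorname{dist}(x_0,(\mathcal C_1+e)\cap\mathcal C_2)\le R,\qquad\gamma(e)\ge\gamma. \tag{13}$$

We write $K=R/\gamma$, so that $K=\kappa$ when these bounds are exact.

**Theorem 2.1** *Let $\mathcal C_1\ne L_p$ and $\mathcal C_2$ be closed convex cones in $L_p$ with $\operatorname{int}\mathcal C_1\cap\mathcal C_2\ne\emptyset$. Let $e\in\operatorname{int}\mathcal C_1$ and $x_0\in L_p$. Apply Algorithm 2.1 to $\mathcal A=\mathcal C_1+e$ and $\mathcal B=\mathcal C_2$, with the choices of Proposition 2.1.*

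(i) *If $p\ge2$, then $\bar b_N\in\operatorname{int}\mathcal C_1\cap\mathcal C_2$ for every $N>8p\kappa$. Thus (1) is solved, without knowledge of $\kappa$, with $M$ projections, where*
$$M\le16p\kappa+2 .$$

(ii) *If $1<p<2$ and (13) holds, then $\bar b_N\in\operatorname{int}\mathcal C_1\cap\mathcal C_2$ for $N=\lfloor(4\sqrt qK)^\omega\rfloor+1$. Thus*
$$M\le2(4\sqrt q\,K)^{\omega}+2 .$$

*Proof* If the ball of radius $\delta$ about $e$ lies in $\mathcal C_1$, then every point at distance less than $\delta$ from $\mathcal C_1+e$ is interior to $\mathcal C_1$. Hence $\gamma(e)>0$. If $x$ solves (1), then $x-e/t\in\mathcal C_1$ for large $t$, so $tx\in\mathcal A\cap\mathcal B$.

Proposition 2.1 therefore applies, and gives $\|\bar b_N-\bar a_N\|_p<\gamma(e)$ for the stated $N$. Since $\bar a_N\in\mathcal C_1+e$ and $\bar b_N\in\mathcal C_2$, the definition of $\gamma(e)$ forces $\bar b_N\in\operatorname{int}\mathcal C_1$. □

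*Remark 2.1* The theorem of Ait Rami et al. (2007) also records that their iterates converge strongly to a point of $(\mathcal C_1+e)\cap\mathcal C_2$. We make no such claim for Algorithm 2.1. As the proof shows, every sufficiently large multiple of its output already lies in that set.

### 2.5 Convex feasibility problems

For sets that are not cones, a contraction can replace the translation. No projection onto a conified set is then needed.

**Corollary 2.1** *Let $p\ge2$ and let $\mathcal S_1,\mathcal S_2\subset L_p$ be closed and convex. Suppose that $\mathcal S_1$ contains the closed balls of radius $\delta>0$ about $x_0$ and of radius $r>0$ about some $x^*\in\mathcal S_2$. Let $R>0$ satisfy $\|x^*-x_0\|_p\le R$, and let $0<t\le r/(r+R)$. Apply the algorithm of Proposition 2.1(i) to $\mathcal A=(1-t)\mathcal S_1+tx_0$ and $\mathcal B=\mathcal S_2$. Then $\bar b_N\in\operatorname{int}\mathcal S_1\cap\mathcal S_2$ for every $N>8pR/(t\delta)$.*

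*Proof* The point $x^*+\frac t{1-t}(x^*-x_0)$ lies in $\mathcal S_1$, so $x^*\in\mathcal A$. By convexity, every point at distance less than $t\delta$ from $\mathcal A$ is interior to $\mathcal S_1$. Now use Proposition 2.1(i). □

Here $\mathcal P_{\mathcal A}(w)=tx_0+(1-t)\mathcal P_{\mathcal S_1}\big((w-tx_0)/(1-t)\big)$.

## 3 LMI feasibility problem

Projections in the $p$-norm can be more expensive than Euclidean ones. They do, however, decouple over disjoint groups of coordinates. Consider a solvable system

$$F_i(t):=\sum_{j\in I_i}t_jF_{ij}\succ0,\qquad i=1,\dots,m, \tag{14}$$

with symmetric matrices $F_{ij}$ and small index sets $I_i$. Give each constraint its own copy of its variables, and let $n=\sum_i|I_i|$. In $\mathbb R^n$ put

$$\mathcal C_1=\prod_i\{x\in\mathbb R^{I_i}:F_i(x)\succeq0\},$$

and let $\mathcal C_2$ be the subspace on which all copies of each variable agree. Projecting onto $\mathcal C_1$ requires one small convex program per constraint. Projecting onto $\mathcal C_2$ requires one scalar minimization per variable.

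Let $\beta_i$ be the sum of the spectral norms of the $F_{ij}$, $j\in I_i$. Choose $e_i\in\mathbb R^{I_i}$ with $F_i(e_i)\succeq\beta_iI$, and define

$$e=(e_i)_i,\qquad\kappa_\infty=\min\{\|t\|_\infty:F_i(t)\succeq F_i(e_i)\ \text{for all } i\}.$$

**Theorem 3.1** *Let $p=\max\{2,\ln n\}$ and $x_0=0$. The algorithm of Theorem 2.1(i) yields a solution of (14) after any number $N>24\,p\,\kappa_\infty$ of iterations.*

*Proof* The distance from $0$ to $(\mathcal C_1+e)\cap\mathcal C_2$ is at most $n^{1/p}\kappa_\infty\le3\kappa_\infty$. By Proposition 2.1(i), $d:=\|\bar b_N-\bar a_N\|_\infty<1$. Hence

$$F_i(\bar b_N)\succeq F_i(\bar a_N)-d\beta_iI\succeq(1-d)\beta_iI\succ0. \qquad\square$$

For the same pair of cones, Euclidean projections give the bound $n\kappa_\infty^2$ by Ait Rami et al. (2007), and $O(\sqrt n\,\kappa_\infty)$ after acceleration. For explicitly given linear and matrix inequalities, polylogarithmic dependence on the size is also available by other methods (Sherman 2017, Jambulapati and Tian 2023). We claim no gain in running time over those.

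## 4 Lower bounds

### 4.1 The model and a choice of signs

A deterministic algorithm receives $x_0,e,R,\gamma$. At each step it selects a point and one of the two cones, as an arbitrary function of the earlier answers, and receives the metric projection. Projections onto $\mathcal C_1+e$ are included, by translation. Finally it outputs a point, which need not have been queried.

Let $\mathcal N_p(K)$ be the least number of projections with which such an algorithm solves (1) for all instances in $L_p(0,1)$ that satisfy (13) with $R/\gamma=K$.

**Theorem 4.1** *Let $K\ge40$. Then*

$$\frac{pK}{16}\le\mathcal N_p(K)\le16pK+2\qquad(2\le p<\infty),$$

$$\frac12\Big(\frac{\sqrt q\,K}{20}\Big)^{\omega}\le\mathcal N_p(K)\le2(4\sqrt q\,K)^\omega+2\qquad(1<p<2).$$

In the second case $1<\omega<2$ and $1<q(p-1)<2$, so these are the orders announced in Sect. 1. The upper bounds follow from Theorem 2.1. The lower bounds are proved in Sects. 4.2 and 4.3 by the following common construction.

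Take $x_0=0$ and $e\equiv1$. Consider an algorithm with queries $w_1,\dots,w_{n-1}$, padded with idle queries if necessary, and call its output $w_n$. We build an instance on which it fails, which proves $\mathcal N_p(K)\ge n$.

Start from a finite partition $\mathcal F_0$ of $(0,1)$. Once $w_k$ has been produced, choose a function $\varepsilon_k$ with values $\pm1$ such that

$$\int\varphi\,\varepsilon_k=0,\qquad\int\varphi\,\varepsilon_kw_j=0\quad(j\le k) \tag{15}$$

for every $\varphi$ that is constant on the cells of $\mathcal F_{k-1}$. This is possible because any finite family in $L_1(0,1)$ is annihilated by some measurable function with values $\pm1$ (Hobby and Rice 1965). Obtain $\mathcal F_k$ by splitting each cell according to $\varepsilon_k$. On each cell of $\mathcal F_0$, with normalized measure, the $\varepsilon_k$ are independent symmetric signs.

The unknown cones will be defined by inequalities $\pm\langle h_j,x\rangle\ge0$, where $h_j\neq0$ is $\mathcal F_j$-measurable. We answer the $k$th query with the projection $a$ onto the larger cone defined by the inequalities of index at most $k$. By (3) and Farkas' lemma,

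$$a=w_k\pm J_q\Big(\sum_j\lambda_jh_j\Big),\qquad\lambda_j\ge0, \tag{16}$$

where the sum runs over those inequalities. If $a$ also satisfies the later inequalities, it is the true projection onto the final cone. This is what must be checked.

Finally, if $\mathcal C_1$ is defined by finitely many inequalities $\langle h_j,x\rangle\ge0$, its interior is defined by the strict ones. Consequently

$$\gamma(e)\ge\min_j\frac{\langle h_j,e\rangle}{\|h_j\|_q}. \tag{17}$$

### 4.2 The case $p\ge2$

We use the doubling martingale, the classical example showing that the constant for martingale transforms in $L_q$ grows like $p$ (see Burkholder 1984 for the sharp constant). Put

$$m=2\lfloor p/2\rfloor,\qquad L=\lfloor K/4\rfloor,\qquad n=mL\ge pK/16,$$

and give the algorithm $\gamma=1/2$ and $R=K/2$. Let $\mathcal F_0$ consist of intervals $\Omega_1,\dots,\Omega_L$ of equal length. Split $\{1,\dots,n\}$ into consecutive blocks $B_1,\dots,B_L$ of length $m$. For $0\le k\le n$ define

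$$h_k=\prod_{j\in B_i,\ j\le k}(1+\varepsilon_j)\quad\text{on }\Omega_i,$$

and let

$$\mathcal C_1=\{x:\langle h_k,x\rangle\ge0\ \text{for odd } k\},\qquad\mathcal C_2=\{x:\langle h_k,x\rangle\le0\ \text{for even } k\}.$$

Each difference $h_k-h_{k-1}$ is $\varepsilon_k$ times an $\mathcal F_{k-1}$-measurable function.

*The answers are correct.* At query $k$, the last inequality used has index $l\in\{k-1,k\}$. By (16), $a-w_k$ is $\mathcal F_l$-measurable. For $j>l$, (15) shows that $h_j-h_l$ annihilates both $w_k$ and $a-w_k$. Thus $\langle h_j,a\rangle=\langle h_l,a\rangle$, and all later inequalities of the queried cone hold.

*The output fails.* By (15), $\langle h_n,w_n\rangle=\langle h_{n-1},w_n\rangle$. Since $n$ is even, a solution of (1) would make the left side nonpositive and the right side positive.

*The instance satisfies (13).* We have $\int h_k=1$ and $0\le h_k\le2^m$, so $\|h_k\|_q\le2^{m/p}\le2$. Hence $e\in\operatorname{int}\mathcal C_1$, and $\gamma(e)\ge1/2$ by (17).

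At a point of $\Omega_i$, let $j$ be the first index in $B_i$ with $\varepsilon_j=-1$. Put $x^*=-L$ if $j$ is odd, $x^*=2L$ if $j$ is even, and $x^*=0$ if there is no such index. For $(i-1)m\le k\le im$, let $\mu_k$ be the mean of $x^*$ on $\Omega_i\cap\{h_k>0\}$. Then $\mu_{im}=0$, and for $k\in B_i$,

$$\mu_{k-1}=\tfrac12(\mu_k+2L)\quad(k\text{ even}),\qquad\mu_{k-1}=\tfrac12(\mu_k-L)\quad(k\text{ odd}).$$

So $\mu_k=L$ for odd $k$ and $\mu_k=0$ for even $k$. The interval $\Omega_i$ contributes $\mu_k/L$ to $\langle h_k,x^*\rangle$, and intervals whose blocks are finished or not yet begun contribute $0$. Hence $\langle h_k,x^*\rangle$ equals $1$ for odd $k$ and $0$ for even $k$.

It follows that $x^*\in(\mathcal C_1+e)\cap\mathcal C_2$, and $\|x^*\|_p\le2L\le R$. □

### 4.3 The case $1<p<2$

Here the solution is supported on one half of the interval, but the projections make most of their correction on the other half.

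Let $T=(\sqrt qK/20)^\omega$ and $n=\lfloor T\rfloor$. Since $\omega/2=q/(q+2)$ and $q^2\le2^{q+2}$, we have $q^{\omega/2}\ge q/2$. Thus $T\ge q$ and $n\ge T/2\ge q/2$. Give the algorithm $\gamma=1/\sqrt8$ and $R=K/\sqrt8$.

Let $\mathcal F_0$ consist of the two halves $\Omega_1,\Omega_2$ of $(0,1)$, and write $\mathbb E_i$ for the mean over $\Omega_i$. Put $\delta=(qn)^{-1/2}$ and $\theta=(\delta^2/8)^{1/q}$. For $1\le j\le n$ define

$$h_j=\begin{cases}\theta\varepsilon_j&\text{on }\Omega_1,\\[2pt] 1+\delta\big(\varepsilon_1+\dots+\varepsilon_{j-1}+\tfrac12\varepsilon_j\big)&\text{on }\Omega_2,\end{cases}$$

and let

$$\mathcal C_1=\{x:\langle h_j,x\rangle\ge0\ \text{for all } j\},\qquad\mathcal C_2=\{x:x=0\text{ on }\Omega_2\}.$$

The cone $\mathcal C_2$ does not depend on the signs, so queries to it are answered directly.

*The answers are correct.* Let $a=w_k+J_qh$ be the answer (16) to a query to $\mathcal C_1$. Here $h=\sum_{j\le k}\lambda_jh_j$, and we put $\Lambda=\sum_{j\le k}\lambda_j$. For $j>k$, (15) gives

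$$2\langle h_j-h_k,a\rangle=\frac\delta2\,\mathbb E_2[\varepsilon_kJ_qh]-\theta\,\mathbb E_1[\varepsilon_kJ_qh]. \tag{18}$$

On $\Omega_i$ write $h=U_i+c_i\varepsilon_k$, where $U_i$ is $\mathcal F_{k-1}$-measurable, $c_1=\theta\lambda_k$ and $c_2=\delta\lambda_k/2$. Averaging over $\varepsilon_k$ yields

$$\mathbb E_i[\varepsilon_kJ_qh]=\frac{q-1}2\int_{-c_i}^{c_i}\mathbb E_i|U_i+t|^{q-2}\,dt .$$

On $\Omega_1$ we have $|U_1+t|\le\theta\Lambda$ for $|t|\le c_1$. On $\Omega_2$ the variable $U_2-\Lambda$ is symmetric, and $|\Lambda+v|^{q-2}+|\Lambda-v|^{q-2}\ge\Lambda^{q-2}$ for all real $v$. As $q>2$, it follows that

$$\mathbb E_1[\varepsilon_kJ_qh]\le(q-1)\theta^{q-1}\lambda_k\Lambda^{q-2},\qquad\mathbb E_2[\varepsilon_kJ_qh]\ge\frac{q-1}4\,\delta\lambda_k\Lambda^{q-2}.$$

So (18) is at least $(q-1)\lambda_k\Lambda^{q-2}(\delta^2/8-\theta^q)=0$. Hence $\langle h_j,a\rangle\ge\langle h_k,a\rangle\ge0$.

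*The output fails.* If $w_n\in\mathcal C_2$, then $\langle h_n,w_n\rangle=\theta\int_{\Omega_1}\varepsilon_nw_n=0$ by (15). Thus $w_n\notin\operatorname{int}\mathcal C_1$.

*The instance satisfies (13).* Apply (5) on $\Omega_2$ with normalized measure, adding one sign at a time. The linear terms vanish by (15), so

$$(\mathbb E_2|h_j|^q)^{2/q}\le1+(q-1)n\delta^2\le2 .$$

Since $\theta\le1$, we get $\|h_j\|_q\le\sqrt2$. Also $\langle h_j,e\rangle=1/2$. Hence $e\in\operatorname{int}\mathcal C_1$, and $\gamma(e)\ge1/\sqrt8$ by (17).

Put $\tau=\sqrt{q/(2n)}\le1$, and consider the Riesz product

$$x^*=\frac1{\theta\tau}\,\mathbf 1_{\Omega_1}\prod_{j=1}^n(1+\tau\varepsilon_j).$$

Then $\langle h_j,x^*\rangle=1/2$ for all $j$, so $x^*\in(\mathcal C_1+e)\cap\mathcal C_2$.

For $t\ge-1$, Bernoulli's inequality gives $(1+t)^p\le(1+t)(1+(p-1)t)$. Hence $\mathbb E_1(1+\tau\varepsilon_j)^p\le1+(p-1)\tau^2$. Moreover $1/\theta=(8qn)^{1/q}\le4n^{1/q}$. By independence,

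$$\|x^*\|_p\le\frac{2^{-1/p}\exp(n\tau^2/q)}{\theta\tau}\le\frac{7\,n^{1/\omega}}{\sqrt q}\le\frac{7K}{20}\le R .$$

This completes the proof of Theorem 4.1. □

## 5 Conclusion

The finite steps property for translated cones holds with metric projections in every real $L_p$ space, $1<p<\infty$. For deterministic algorithms in $L_p(0,1)$ and $\kappa\ge40$, the number of projections is determined up to absolute constants in both $p$ and $\kappa$. It is linear in $\kappa$ for $p\ge2$ and superlinear for $p<2$.

We have not treated randomized algorithms or inexact projections. Whether the linear bound holds in the Schatten classes, which would suit a single large LMI, also remains open here.
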